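# Beyond One-Step Optimality: Random Boundary Sampling Competes with Bayes-Optimal Constraint Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint active search aims to cover the region where several expensive objectives all meet given thresholds. Its standard policy, expected coverage improvement (ECI), looks one step ahead, while computing the Bayes-optimal policy by dynamic programming takes time exponential in the budget. We show that a simple randomization nearly closes the gap whenever the objectives are drawn from known, independent Gaussian processes. Our policy mixes ECI with evaluations at random points whose posterior is close to a threshold. With $m$ noiseless objectives, it leaves an expected uncovered volume of at most $1+\varepsilon$ times that of the optimal $k$-step policy, plus $\eta$, after $km^2\,\mathrm{polylog}(m/\eta)/\varepsilon^2$ evaluations. The bound does not depend on the kernels, the dimension or the resolution. It holds even if the competitor measures arbitrary linear functionals of each objective. The random step alone satisfies the same guarantee for level set estimation. It also satisfies an additive guarantee, with or without noise, for every loss that is Lipschitz in the volume of the symmetric difference. For one noiseless objective, the additive rate against linear measurements is optimal up to the square root of a logarithm. Unmodified ECI can need $\exp(\Omega(k^{1/3}))$ evaluations to match a $k$-step policy.

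## 1. Introduction

Designers often need a varied collection of acceptable configurations. Malkomes et al. (2021) formalized this goal as *constraint active search* (CAS). Thresholds on the objectives define an unknown satisfactory region, and a design is scored by how much of that region lies within distance $r$ of its points. Their policy, ECI, maximizes the expected gain from the next evaluation.

Their analysis gives one-step optimality, together with fill-distance bounds for a fixed, known region. It does not say how well one can do over a whole budget while the region is being learned. The natural benchmark is the Bayes-optimal policy, which may spend evaluations in unpromising places because of what they reveal elsewhere. For general priors, no efficient active search policy approximates this benchmark within a constant factor (Jiang et al., 2017).

We show that under Gaussian process (GP) priors, a modest increase in budget can replace lookahead. For one objective with threshold $\tau$, posterior mean $\mu_t$ and posterior variance $v_t$, the new step is to evaluate a random point with density proportional to

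$$\exp\left(-\frac{(\tau-\mu_t(\mathbf x))^2}{2v_t(\mathbf x)}\right).$$

We call this *random boundary sampling* (RBS). It has no tuning parameters.

Our contributions are as follows. All assume known, independent GP priors.

- We prove that a mixture of RBS and ECI nearly matches the expected uncovered volume of the Bayes-optimal policy. For noiseless evaluations and a fixed number of objectives, the budget grows by a factor polylogarithmic in the additive tolerance (Theorem 1).
- We prove that one run of RBS competes with all adaptive policies on all volume-Lipschitz losses, even policies that use arbitrary linear measurements of each objective. For noiseless level set estimation we obtain a multiplicative guarantee (Theorem 2).
- We give a noiseless batch version whose number of rounds does not depend on the competitor's budget (Theorem 3).
- We prove a nearly matching lower bound against linear measurements (Theorem 4), and a stretched-exponential lower bound for ECI (Theorem 5).

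## 2. Related Work

### 2.1. Active Search

Garnett et al. (2012) derive the optimal active search policy and show that short lookahead can be arbitrarily poor. Jiang et al. (2017) prove inapproximability for arbitrary priors accessed through conditional probabilities. Nguyen & Garnett (2023) extend this to utilities that reward diversity. Our results do not conflict with theirs: we assume Gaussian priors, enlarge the budget, and measure error against the volume of the satisfactory region. Siam et al. (2026) study a version of CAS that seeks coverage in objective space.

Greedy policies are known to compete with optimal ones for hypothesis identification (Dasgupta, 2004) and under adaptive submodularity (Golovin & Krause, 2011). Theorem 5 rules out such a guarantee for ECI.

### 2.2. Level Set Estimation

Sampling where the posterior straddles the threshold is an established idea (Bryan et al., 2005). Picheny et al. (2010) use the posterior density near the threshold as a design weight, and Inatsu et al. (2024) randomize the straddle rule's confidence parameter. Existing finite-sample bounds are stated in terms of information gain or gap-dependent design complexity (Gotovos et al., 2013; Mason et al., 2022). Stepwise uncertainty reduction approximates the Bayes-optimal policy by one-step lookahead (Bect et al., 2012) and is known to be consistent (Bect et al., 2019). We know of no earlier finite-budget comparison with that policy for arbitrary kernels.

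### 2.3. Random Pivoting

The closest results in form concern low-rank approximation. Adaptive sampling (Deshpande & Vempala, 2006) and randomly pivoted Cholesky (Chen et al., 2025) sample in proportion to residual variance and compete with the best fixed subspace. That problem is linear, so adapting to observed values does not help (Wasilkowski & Woźniakowski, 1984). In threshold problems adaptation can help greatly, and we must compete with subspaces that depend on the unknown function.

Our proofs borrow several ideas:

- The martingale behavior of the Gaussian isoperimetric function comes from work on isoperimetry (Bobkov, 1997; Barthe & Maurey, 2000).
- Resampling what a decision tree has seen is due to O'Donnell et al. (2005).
- Log-determinant accounting is standard in GP bandits (Srinivas et al., 2010).
- Charging regret to what a random sample reveals follows Russo & Van Roy (2016).
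- The batch proof uses the sampling estimate of Frieze et al. (2004).

## 3. Random Boundary Sampling

### 3.1. Problem Statement

Let $\mathcal X$ be a compact metric space with a probability measure $\mathrm{Vol}$. A finite pool is a special case. The objectives $f_1,\dots,f_m$ are drawn from known, independent GPs with continuous means and covariances. Define

$$\mathcal S=\{\mathbf x: f_j(\mathbf x)\ge\tau_j\text{ for all }j\},\qquad \bar p=\mathbb E\,\mathrm{Vol}(\mathcal S).$$

An *evaluation* at $\mathbf x$ returns all $m$ values with independent Gaussian noise of known variance. The noise variance is at most $\nu$ times the prior variance of the corresponding value, so $\nu=0$ is the noiseless case.

After $t$ evaluations, $\mathbf X_t$ denotes the evaluated points and $\mathcal D_t$ the history. We write $\mu_{j,t}$ and $v_{j,t}$ for the posterior means and variances, and set

$$p_{j,t}(\mathbf x)=\mathbb P(f_j(\mathbf x)\ge\tau_j\mid\mathcal D_t),\qquad p_t=\prod_j p_{j,t}.$$

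Let $\mathbb N_r(\mathbf X)$ be the union of the open $r$-balls around the points of $\mathbf X$. The utility of Malkomes et al. (2021) is $\mathrm{Vol}(\mathcal S\cap\mathbb N_r(\mathbf X_t))$. Maximizing its expectation is the same as minimizing the *expected missed volume*

$$q_t=\mathbb E\,\mathrm{Vol}\big(\mathcal S\setminus\mathbb N_r(\mathbf X_t)\big).$$

**Definition 3.1** (Competitor). A *measurement* is a scalar variable in a Gaussian family containing one objective $f_j$, where the $m$ families are independent. Examples include values, derivatives and integrals of $f_j$, with or without noise. A *$K$-competitor* makes at most $K$ adaptively chosen measurements and then takes an action. It may randomize and has unlimited computing power.

Let $q^*_{K,k}$ be the infimum of the expected missed volume over $K$-competitors whose action is a set of at most $k$ centers. The Bayes-optimal CAS policy with $k$ evaluations is such a competitor, with $K=mk$.

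**Definition 3.2** (Lipschitz loss). A loss $\ell(a,\mathcal S)$ is *Lipschitz on $R\subseteq\mathcal X$* if, for every action $a$ and all sets $\mathcal S,\mathcal S'$,

$$|\ell(a,\mathcal S)-\ell(a,\mathcal S')|\le\mathrm{Vol}\big((\mathcal S\triangle\mathcal S')\cap R\big).$$

We omit "on $R$" when $R=\mathcal X$.

Missed volume is Lipschitz. So are the classification loss $\mathrm{Vol}(a\triangle\mathcal S)$ and the estimation loss $|a-\mathrm{Vol}(\mathcal S)|$. Throughout, losses are bounded, and all losses, policies and selections are measurable.

### 3.2. The Policy

Let $\phi$ be the standard normal density. The *boundary weights* are

$$U_{j,t}(\mathbf x)=\phi\!\left(\frac{\tau_j-\mu_{j,t}(\mathbf x)}{\sqrt{v_{j,t}(\mathbf x)}}\right)\prod_{l\ne j}p_{l,t}(\mathbf x),\qquad U_t=\sum_jU_{j,t},\tag{1}$$

with $U_{j,t}(\mathbf x)=0$ when $v_{j,t}(\mathbf x)=0$.

**RBS** evaluates a point drawn with density proportional to $U_t$ with respect to $\mathrm{Vol}$.

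**RBS-ECI** works on the uncovered set $R_t=\mathcal X\setminus\mathbb N_r(\mathbf X_t)$ and flips a fair coin at each step.

- On heads, it draws a point from $R_t$ with density proportional to $U_t$.
- On tails, it takes an ECI step. It selects any $\mathbf x$ whose expected coverage improvement $\int_{\mathbb N_r(\mathbf x)\cap R_t}p_t$ is at least half the supremum.

If the sampling weights integrate to zero, any point may be used.

### 3.3. Theoretical Analysis

All proofs are in the supplement, and $C,c$ denote positive absolute constants. Define

$$\psi(z)=z\sqrt{2m\big(1+\log(1/z)\big)},\qquad \mathcal E_\nu(K,T)=\inf_{0<\delta<1}\left\{\delta+\sqrt{\Big(1+\frac{\nu}{\delta^2}\Big)\frac{K\log(1/\delta)}{T}}\right\}.$$

For $T\ge2K$ we have $\mathcal E_0=O\big(\sqrt{(K/T)\log(T/K)}\big)$. For fixed $\nu>0$ we have $\mathcal E_\nu=O\big((K/T)^{1/4}\sqrt{\log(T/K)}\big)$.

**Theorem 1.** In the setting of Section 3.1, RBS-ECI satisfies the following for all $K,k,T\ge1$.

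(a) For every noise level $\nu$,
$$q_T\le q^*_{K,k}+\frac{4k\bar p}{T}+70\,\psi(\bar p)\,\mathcal E_\nu(K,T).$$

(b) Let $\nu=0$, let $\varepsilon,\eta\in(0,1]$, and put $\Lambda=\log(100m/\eta)$. Then
$$q_T\le(1+\varepsilon)\,q^*_{K,k}+\eta\qquad\text{whenever}\quad T\ge C\,(k+mK\Lambda^2)(\Lambda+\varepsilon^{-2}).$$

The policy does not know $K$, $k$, $\varepsilon$ or $\eta$. Part (a) shows that, for fixed $m$, $\bar p$ and $\nu$, a constant multiple of the budget brings the recall $1-q_T/\bar p$ within any fixed tolerance of optimal. Part (b) remains informative when the optimal policy misses very little.

RBS-ECI places more balls than its competitor. The next result shows that the guarantee does not rest on this advantage, because both sides now choose from the same actions. For a loss $\ell$, let

$$L_T=\mathbb E\inf_a\mathbb E[\ell(a,\mathcal S)\mid\mathcal D_T]$$

be the Bayes risk after $T$ steps of RBS. Let $L_K^*$ be the infimum of the risk over $K$-competitors. Put $\omega_0=\int\min(p_0,1-p_0)\le\bar p$.

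**Theorem 2.** In the setting of Section 3.1, RBS satisfies the following for all $K,T\ge1$.

(a) For every Lipschitz loss and every $\nu$,
$$L_T\le L^*_K+70\,\psi(\omega_0)\,\mathcal E_\nu(K,T).$$

(b) For the classification loss, with $\nu=0$ and $\varepsilon,\eta,\Lambda$ as above,
$$L_T\le(1+\varepsilon)L_K^*+\eta\qquad\text{whenever}\quad T\ge C\,mK\Lambda^2(\Lambda+\varepsilon^{-2}).$$

The competitor may tailor its measurements to the loss. RBS collects its data without knowing the loss.

**Theorem 3.** Let $\nu=0$. Run $J$ rounds, each evaluating $B$ independent draws from the current RBS density. For every Lipschitz loss and every $K$, the resulting Bayes risk is at most

$$L_K^*+8\,\psi(\omega_0)\sqrt{\frac2J+\frac KB}.$$

Theorems 1 and 2 rest on two observations. First, a competitor can improve on our posterior decision only if its measurements explain a noticeable fraction of the remaining variance at a random boundary point. Second, correlation is symmetric, so evaluating such a point explains part of the competitor's measurements. Those measurements span only $K$ dimensions, which limits how often this can happen.

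## 4. Lower Bounds

### 4.1. All Evaluation Policies

**Theorem 4.** Let $K,T\ge1$ and $0<\bar p\le0.15$. There are a one-objective problem on a finite pool with $p_0\equiv\bar p$, and a Lipschitz loss, for which every policy using $T$ noiseless evaluations has risk at least

$$L_K^*+c\,\bar p\,\min\left\{1,\sqrt{\frac{K\log(1/\bar p)}{T}}\right\}.$$

Thus, for $m=1$, $\nu=0$ and $T\ge K\max\{2,\log(1/\bar p)\}$, the bound of Theorem 2(a) is optimal up to a factor $O(\sqrt{\log(T/K)})$. This includes its dependence on the rarity of satisfactory points. The competitor in this construction uses measurements that are not point evaluations.

### 4.2. Expected Coverage Improvement

**Theorem 5.** For arbitrarily large $k$ there is a noiseless one-objective problem on a finite pool with the following properties, where recall means expected covered volume divided by $\bar p$.

- Some policy with $k$ evaluations has recall $1-o(1)$.
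- RBS-ECI has recall $1-o(1)$ after $\lceil k^{3/2}\rceil$ evaluations.
- ECI has recall $o(1)$ after $\exp(ck^{1/3})$ evaluations.

## 5. Random Boundary Sampling in Practice

On a pool of $N$ points, an RBS step costs $O(mNt)$ operations with standard rank-one posterior updates. The theorems also bear on several questions raised by Malkomes et al. (2021).

**Unknown precision and distinctness:** RBS uses neither $r$ nor the metric. The same data therefore satisfy Theorem 2(a) for every resolution and every measurable system of neighborhoods. Greedily choosing $\lceil k\log(1/\varepsilon)\rceil$ centers afterwards comes within $\varepsilon\bar p$ of the best $k$ centers in expectation (Nemhauser et al., 1978).

**Parallelism:** By Theorem 3, $O(m(1+\log(1/\bar p))/\varepsilon^2)$ rounds of noiseless evaluations suffice for excess risk $\varepsilon\bar p$. Only the batch size depends on $K$.

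**Fill distance:** On a uniformly weighted pool, the probability that any satisfactory point remains uncovered is at most $Nq_T$. Suppose some $k$-step policy misses at most $\beta\le1$ satisfactory points in expectation. Theorem 1(b) then gives fill distance below $r$ with probability at least $1-3\beta$, after $O(km^2\log^3(100mN/\beta))$ noiseless evaluations.

## 6. Conclusion and Future Work

Under independent GP priors, random sampling near the thresholds nearly matches optimal planning for coverage and level set estimation, at a cost in budget that does not depend on the kernels. Several questions remain.

**Very small recall:** Our multiplicative guarantee concerns missed volume. It does not approximate the covered volume multiplicatively when even the optimal policy covers a tiny fraction of $\mathcal S$.

**Noise:** The noisy guarantees are additive, and we do not know whether their rate is optimal.

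**Model assumptions:** Correlated objectives and unknown hyperparameters are not covered.

# Supplementary Material

## A. Boundary Weights

We repeatedly use a standard fact about Gaussian conditioning. Suppose each observed variable is chosen using only earlier observations and independent randomness. Then the posterior is the same as if the realized variables had been fixed in advance. In particular, the objectives remain independent, and posterior covariances depend only on which variables were observed.

Write $\bar\Phi$ for the standard normal tail. Set $\chi(z)=\psi(z)^2/z$ and $\psi(0)=\chi(0)=0$. Differentiation shows that $\psi$ and $\chi$ are increasing and concave on $[0,1]$.

**Lemma 1.**

(i) $U_t(\mathbf x)\le\min\{\psi(p_t(\mathbf x)),\psi(1-p_t(\mathbf x))\}$.

(ii) Suppose evaluations at given locations change $v_{j,t}(\mathbf x)=v>0$ to $v'$ and the weight to $U_j'(\mathbf x)$. Then $\mathbb E[U_j'(\mathbf x)\mid\mathcal D_t]=\sqrt{v'/v}\;U_{j,t}(\mathbf x)$.

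*Proof.* (i) Let $\xi$ be standard normal, $z=\bar\Phi(b)$, and $\lambda=\phi(b)/z=\mathbb E[\xi\mid\xi\ge b]$. Jensen's inequality gives
$$e^{\lambda^2}\le\mathbb E[e^{\lambda\xi}\mid\xi\ge b]\le e^{\lambda^2/2}/z.$$
Hence $\phi(b)\le z\sqrt{2\log(1/z)}$. By symmetry this also holds for $z=1-\bar\Phi(b)$.

Suppress $t$ and $\mathbf x$. Cauchy–Schwarz gives $U\le p\sum_j\sqrt{2\log(1/p_j)}\le\psi(p)$.

Next let $z_j=(1-p_j)\prod_{l\ne j}p_l$ be the probability that only objective $j$ fails, and let $z=1-p$. Then $z_j\le1-p_j$ and $\sum_jz_j\le z$. By concavity and monotonicity,
$$U\le\sum_jz_j\sqrt{2(1+\log(1/z_j))}\le z\sqrt{2(1+\log(m/z))}\le\psi(z).$$

(ii) If $v'>0$, the first factor in (1), divided by the posterior standard deviation, is the posterior density of $f_j(\mathbf x)$ at $\tau_j$. Its expectation is the current density. The other factors are independent of it and of each other, and they also keep their expectations. If $v'=0$, both sides vanish. ∎

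For sets $R,\mathcal S_0$ determined by $\mathcal D_t$, part (i) and Jensen's inequality give

$$\int_RU_t\le\psi\Big(\mathbb E\big[\mathrm{Vol}((\mathcal S\triangle\mathcal S_0)\cap R)\mid\mathcal D_t\big]\Big).\tag{2}$$

In particular, $\int U_0\le\psi(\omega_0)$.

Fix $\delta\in(0,1)$. Call $(\mathbf x,j)$ *resolved* at time $t$ if $v_{j,t}(\mathbf x)<\delta^2v_{j,0}(\mathbf x)$. By part (ii), $U_{j,t}/\sqrt{v_{j,t}}$ is a supermartingale, with the convention $0/0=0$. Therefore

$$\mathbb E\sum_j\int U_{j,t}\,\mathbb 1\{\text{resolved}\}\le\delta\int U_0\le\delta\,\psi(\omega_0).\tag{3}$$

## B. The Advantage of an Adaptive Competitor

**Lemma 2.** Let $(W,s)$ be random with $s\in[0,1]$. Given $(W,s)$, let $Z\sim\mathcal N(0,1-s)$ and $W'\sim\mathcal N(0,s)$ be independent. Suppose $\xi=W+Z$ is standard normal, and put $\xi'=W'+Z$. Then for every $b$,
$$\mathbb P(\xi<b\le\xi')\le4\,\phi(b)\sqrt{\mathbb Es}.$$

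*Proof.* The variables $\xi$ and $\xi'$ have the same law, so crossings in the two directions are equally likely. After changing signs, we may assume $b\ge0$. The hypothesis on $\xi$ gives $\mathbb EW=0$ and $\mathbb EW^2=\mathbb Es$.

Gaussian regression gives $W'=s\xi'+\sqrt{s(1-s)}\,\zeta$, where $\xi'$ and $\zeta$ are standard normal and $\xi'$, $\zeta$, $(W,s)$ are independent. Thus
$$\xi=(1-s)\xi'-Y,\qquad Y=\sqrt{s(1-s)}\,\zeta-W.$$
Here $\mathbb EY=0$ and $\mathbb EY^2\le2\,\mathbb Es$.

Condition on $(s,Y)$, and recall that $\bar\Phi(b)\le\phi(b)\min\{1/b,\sqrt{\pi/2}\}$.

- If $s>1/2$, the crossing probability is at most $\bar\Phi(b)\le\phi(b)\sqrt{\pi s}$.
- If $s\le1/2$, a crossing forces $b\le\xi'<b+2sb+2Y_+$. This has probability at most $\phi(b)(\min\{2sb,1/b\}+2Y_+)\le\phi(b)(\sqrt{2s}+2Y_+)$.

Finally, $2\,\mathbb EY_+=\mathbb E|Y|\le\sqrt{2\,\mathbb Es}$ and $\sqrt\pi+\sqrt2<4$. ∎

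For the rest of this section, all probabilities are conditional on $\mathcal D_t$, and we drop the index $t$. Let $\mathcal G$ be the transcript of a bounded number of further adaptive measurements, including their random seed. The fraction of variance they explain is

$$s_j(\mathbf x)=1-\mathrm{Var}(f_j(\mathbf x)\mid\mathcal G)/v_j(\mathbf x),$$

taken to be zero when $v_j(\mathbf x)=0$.

**Lemma 3.** There is a random set $\mathcal S'$, distributed as $\mathcal S$ and independent of $\mathcal G$, such that
$$\mathbb P(\mathbf x\in\mathcal S\triangle\mathcal S')\le8\sum_jU_j(\mathbf x)\sqrt{\mathbb Es_j(\mathbf x)}.$$

*Proof.* Conditioning on $\mathcal G$ subtracts a positive semidefinite kernel of finite rank from the covariance of $f_j$. Given $\mathcal G$, draw independent centered Gaussian processes $W_j'$ with these kernels, and set
$$f_j'=\mu_j+W_j'+\big(f_j-\mathbb E[f_j\mid\mathcal G]\big).$$
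Given $\mathcal G$, the process $f'$ has the law that $f$ had before $\mathcal G$ was observed. Its satisfactory set $\mathcal S'$ therefore has the required law and independence.

The pairs $(f_j,f'_j)$ are independent given $\mathcal G$, so
$$\mathbb P(\mathbf x\in\mathcal S'\setminus\mathcal S)\le\sum_j\mathbb P\big(f_j(\mathbf x)<\tau_j\le f_j'(\mathbf x)\big)\prod_{l\ne j}p_l(\mathbf x).$$
Apply Lemma 2 to the standardized values, with $W$ the standardized change in the posterior mean. Since $\mathcal S$ and $\mathcal S'$ have the same law, $\mathbb P(\mathbf x\in\mathcal S\setminus\mathcal S')$ satisfies the same bound. ∎

Fix sets $R$ and $\mathcal S_0$, and define
$$w=\mathrm{Vol}((\mathcal S\triangle\mathcal S_0)\cap R),\qquad\bar w=\mathbb Ew,\qquad A=\int_RU.$$
Let $A^{\rm res}$ be the part of $A$ contributed by resolved pairs, and put
$$\bar s=\frac1A\sum_j\int_RU_j\,s_j\,\mathbb 1\{\text{unresolved}\},$$
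with $\bar s=0$ if $A=0$. The next lemma weights $\bar s$ by the realized volume $w$. This will allow us to sum over time along each sample path.

**Lemma 4.** Let $\ell$ be Lipschitz on $R$, and let $\bar\ell(a)=\mathbb E\ell(a,\mathcal S)$ for fixed $a$. If $\hat a$ is the action of a $K$-competitor, then
$$\mathbb E\big[\bar\ell(\hat a)-\ell(\hat a,\mathcal S)\big]\le24A^{\rm res}+24\sqrt{2\,\chi(\bar w)\,\mathbb E[w\bar s]}.$$

*Proof.* The case $\bar w=0$ is trivial. Let $\mathcal G_i$ be the transcript after $i$ measurements, with the seed included in $\mathcal G_0$. Stop at the first $i\le K$ for which $\mathbb E[w\mid\mathcal G_i]<\bar w/2$, or at $K$ if there is none. Let $F$ be the event that such an $i$ exists. Apply Lemma 3 to the stopped transcript, and set
$$\Delta=\mathbb E\,\mathrm{Vol}((\mathcal S\triangle\mathcal S')\cap R).$$

On $F^c$, the stopped transcript determines $\hat a$. This event therefore contributes
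$$\mathbb E\big[(\ell(\hat a,\mathcal S')-\ell(\hat a,\mathcal S))\mathbb 1_{F^c}\big]\le\Delta.$$

On $F$, comparison with $\ell(\hat a,\mathcal S_0)$ gives $\bar\ell(\hat a)-\ell(\hat a,\mathcal S)\le\bar w+w$. So $F$ contributes at most $\frac32\bar w\,\mathbb P(F)$. Define $w'$ from $\mathcal S'$ as $w$ is defined from $\mathcal S$. It is independent of $F$, so
$$\tfrac12\bar w\,\mathbb P(F)\le\mathbb E[(w'-w)\mathbb 1_F]\le\mathbb E\big[\mathrm{Vol}((\mathcal S\triangle\mathcal S')\cap R)\mathbb 1_F\big].$$
The bound on $F^c$ uses only the part of $\Delta$ on $F^c$, and this bound uses only the part on $F$. The total is therefore at most $3\Delta$.

Lemma 3 and Cauchy–Schwarz give
$$\Delta\le8A^{\rm res}+8A\sqrt{\mathbb E\bar s_{\rm stop}}.$$

Let $\bar s_i$ be the value of $\bar s$ after $i$ measurements. It is nondecreasing in $i$. It is also $\mathcal G_{i-1}$-measurable, because variances do not depend on the last observed value. The stopped run makes measurement $i$ only if $\mathbb E[w\mid\mathcal G_{i-1}]\ge\bar w/2$. Hence
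$$\tfrac12\bar w\,\mathbb E\bar s_{\rm stop}\le\sum_{i=1}^K\mathbb E\big[\mathbb E[w\mid\mathcal G_{i-1}](\bar s_i-\bar s_{i-1})\big]=\mathbb E[w\bar s].$$
Finally, $A^2/\bar w\le\chi(\bar w)$ by (2). ∎

## C. Summing the Advantage over Time

Fix a $K$-competitor. Let $H_j$ be the Hilbert space of centered variables in the Gaussian family of objective $j$, excluding our own evaluation noise. Let $h\mapsto\tilde h$ map $H_j$ to an independent copy. Run the competitor on the perturbed variables
$$h^\delta=\sqrt{1-\delta^2}\,h+\delta\,\tilde h.$$
Let $\hat a$ be its action and $\mathcal S^\delta$ the perturbed satisfactory set. The perturbation preserves the prior, so $\mathbb E\ell(\hat a,\mathcal S^\delta)$ is the competitor's original risk.

Lemma 2 applies to each pair of original and perturbed values, with the constant $s=1-\sqrt{1-\delta^2}\le\delta^2$. The union bound from Lemma 3 then gives

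$$\mathbb E\,\mathrm{Vol}(\mathcal S\triangle\mathcal S^\delta)\le8\delta\,\psi(\omega_0).\tag{4}$$

Our policy runs on the unperturbed objectives, with independent randomness. Let $s_{j,t}(\mathbf x)$ be the fraction of $v_{j,t}(\mathbf x)$ explained by the perturbed competitor's full transcript.

**Lemma 5.** On every sample path,
$$\sum_{t\ge0}\sum_js_{j,t}(\mathbf x_{t+1})\,\mathbb 1\{(\mathbf x_{t+1},j)\text{ unresolved at time }t\}\le\Gamma:=2K\Big(1+\frac\nu{\delta^2}\Big)\log\frac1\delta.$$

*Proof.* Fix a sample path and an objective $j$. Choose an orthonormal basis $h_1^\delta,\dots,h_{K_j}^\delta$ for the competitor's realized measurements of this objective, so that $\sum_jK_j\le K$. Project the basis onto the orthogonal complement of our first $t$ observation variables. Let $Q_t$ be the Gram matrix of the projections.

Then $Q_0=I$. Also $Q_t\succeq\delta^2I$, because each $\tilde h_i$ is orthogonal to all our observations.

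Let $u$ be the normalized residual of our next observation of objective $j$. If that residual is zero, nothing changes. Otherwise $Q_{t+1}=Q_t-\mathbf c\mathbf c^\top$, where $c_i=\langle h_i^\delta,u\rangle$. The number $\mathbf c^\top Q_t^{-1}\mathbf c$ is the squared length of the projection of $u$ onto the span of the projected basis.

Write $v=v_{j,t}(\mathbf x_{t+1})$, and let $\sigma^2$ be the noise variance. The fresh noise is orthogonal to that span, so
$$\frac{\det Q_{t+1}}{\det Q_t}=1-\mathbf c^\top Q_t^{-1}\mathbf c=1-s_{j,t}(\mathbf x_{t+1})\frac v{v+\sigma^2}.$$
Taking logarithms and telescoping gives
$$\sum_ts_{j,t}(\mathbf x_{t+1})\frac v{v+\sigma^2}\le2K_j\log\frac1\delta.$$
For an unresolved pair, $v/(v+\sigma^2)\ge\delta^2/(\delta^2+\nu)$. Sum over $j$. ∎

**Lemma 6.** Run either RBS, with $R_t=\mathcal X$, or RBS-ECI. Fix integers $t_0\ge0$ and $n\ge1$, and a set $\mathcal S_0$ determined by $\mathcal D_{t_0}$. Put
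$$w_t=\mathrm{Vol}((\mathcal S\triangle\mathcal S_0)\cap R_t),\qquad\omega=\mathbb Ew_{t_0}.$$
Let $\ell_t$ be determined by $\mathcal D_t$ and Lipschitz on $R_t$, with posterior mean $\bar\ell_t$. Then
$$\frac1n\sum_{t=t_0}^{t_0+n-1}\mathbb E\big[\bar\ell_t(\hat a)-\ell_t(\hat a,\mathcal S)\big]\le24\delta\,\psi(\omega_0)+48\,\psi(\omega)\sqrt{\Gamma/n}.$$

*Proof.* Let $\bar s_t$ be the quantity $\bar s$ at time $t$. Since $R_t$ decreases, $w_t\le w_{t_0}$. By Lemma 4, (3), Cauchy–Schwarz and the concavity of $\chi$, the term at time $t$ is at most
$$24\delta\,\psi(\omega_0)+24\sqrt{2\chi(\omega)\,\mathbb E[w_{t_0}\bar s_t]}.$$

An RBS step can be generated by drawing a pair $(\mathbf x,j)$ with density proportional to $U_{j,t}(\mathbf x)\mathbb 1_{R_t}(\mathbf x)$. Such a step occurs with probability at least $1/2$. Given $\mathcal D_t$, the coin and the draw are independent of the objectives and of the competitor's transcript.

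Conditionally on all of these, the time-$t$ summand in Lemma 5 therefore has mean at least $\bar s_t/2$. Multiply by $w_{t_0}$, take expectations, and apply Lemma 5:
$$\sum_{t\ge t_0}\mathbb E[w_{t_0}\bar s_t]\le2\,\omega\,\Gamma.$$
Average over $t$, using the concavity of the square root and $\omega\chi(\omega)=\psi(\omega)^2$. ∎

## D. Proofs of the Upper Bounds

### D.1. Proof of Theorem 1

Take $\mathcal S_0=\emptyset$ and $\ell_t(a,\mathcal S)=\mathrm{Vol}((\mathcal S\cap R_t)\setminus\mathbb N_r(a))$. Then $\mathbb Ew_t=q_t$.

Let $G_t$ be the supremum of the expected coverage improvement. Since $\hat a$ has at most $k$ centers,
$$\bar\ell_t(\hat a)\ge\int_{R_t}p_t-kG_t.$$
An ECI step occurs with probability $1/2$ and gains at least $G_t/2$. Thus $\mathbb EG_t\le4(q_t-q_{t+1})$.

By (4), $\mathbb E\ell_t(\hat a,\mathcal S)$ is at most the competitor's expected missed volume plus $8\delta\psi(\omega_0)$. Now apply Lemma 6, use the monotonicity of $q_t$, and take the infimum over competitors. With $q^*=q^*_{K,k}$, this gives

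$$q_{t_0+n}\le q^*+32\delta\,\psi(\omega_0)+\frac{4k\,q_{t_0}}n+48\,\psi(q_{t_0})\sqrt{\Gamma/n}.\tag{5}$$

For (a), set $t_0=0$ and $n=T$. Use $\omega_0\le q_0=\bar p$ and $48\sqrt2<70$, and optimize over $\delta$.

For (b), take $\delta=\eta/(100m)$. Then $\Gamma=2K\Lambda$ and $32\delta\psi(\omega_0)\le\eta/2$. If $q_t<\eta$ at any time up to $T$, the claim follows by monotonicity. Otherwise $\psi(q_t)\le q_t\sqrt{2m\Lambda}$, and (5) becomes
$$q_{t_0+n}\le q^*+\frac\eta2+\left(\frac{4k}n+96\Lambda\sqrt{\frac{mK}n}\right)q_{t_0}.$$

For $\beta\in(0,1]$, a phase of $n=O((k+mK\Lambda^2)/\beta^2)$ steps makes the bracket at most $\beta$. After $\lceil\log_2(1/\eta)\rceil$ phases with $\beta=1/2$, the missed volume is at most $2q^*+2\eta$. One more phase with $\beta=\varepsilon/4$ brings it to at most $(1+\varepsilon)q^*+\eta$. The total length is as stated. ∎

### D.2. Proof of Theorem 2

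The Bayes risk is nonincreasing, and $L_t\le\mathbb E\bar\ell_t(\hat a)$. Apply Lemma 6 with $\ell_t=\ell$ and $\mathcal S_0=\{p_{t_0}\ge1/2\}$, so that $\omega=\mathbb E\int\min(p_{t_0},1-p_{t_0})$. Together with (4), this gives
$$L_{t_0+n}\le L_K^*+32\delta\,\psi(\omega_0)+48\,\psi(\omega)\sqrt{\Gamma/n}.$$
Taking $t_0=0$ proves (a). For the classification loss, $\omega=L_{t_0}$. The inequality is then (5) without the term in $k$, and the same phase argument proves (b). ∎

### D.3. Proof of Theorem 3

Condition on the first $t$ rounds and let $A_t=\int U_t$. Suppose first that $A_t>0$. Let $u_j(\mathbf x)$ be the normalized posterior residual of $f_j(\mathbf x)$, viewed in $\bigoplus_jH_j$. The operator
$$M=\frac1{A_t}\sum_j\int U_{j,t}\;u_j\otimes u_j$$
is positive semidefinite with trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $e_i$ its eigenvectors.

The residual measurements of an unperturbed competitor span at most $K$ dimensions. If $P$ projects onto that span, then
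$$\frac1{A_t}\sum_j\int U_{j,t}\,s_j=\mathrm{tr}(PM)\le\lambda_1+\dots+\lambda_K=:\Sigma_K.$$
Lemma 3 and Cauchy–Schwarz bound the competitor's conditional advantage $\mathbb E[\bar\ell(\hat a)-\ell(\hat a,\mathcal S)]$ by $8A_t\sqrt{\Sigma_K}$.

Let $\Pi$ project onto the residual span of the next batch. This span contains $B$ independent random unit vectors $y_l$, each with $\mathbb E\,y_l\otimes y_l=M$. For $\lambda_i>0$, the vector
$$\frac1{B\lambda_i}\sum_l\langle y_l,e_i\rangle\,y_l$$
lies in the span, has mean $e_i$, and has mean squared error at most $1/(B\lambda_i)$. Hence $\mathbb E\|\Pi e_i\|^2\ge1-1/(B\lambda_i)$, and
$$\mathbb E\,\mathrm{tr}(\Pi M)\ge\Sigma_K-K/B.$$

Lemma 1(ii) and $\sqrt{1-z}\le1-z/2$ now show that the conditional mean of $A_{t+1}$ is at most $A_t\big(1-\frac12(\Sigma_K-K/B)\big)$. When $A_t=0$, the advantage is zero by Lemma 3.

Remove the conditioning and apply Cauchy–Schwarz. The advantage after round $t$ is at most
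$$8\sqrt{\mathbb EA_t}\,\sqrt{2(\mathbb EA_t-\mathbb EA_{t+1})+\frac KB\,\mathbb EA_t}.$$
The sequence $\mathbb EA_t$ is nonincreasing, so some $t<J$ has $\mathbb EA_t-\mathbb EA_{t+1}\le A_0/J$. The theorem follows from $A_0\le\psi(\omega_0)$ and the monotonicity of the Bayes risk. ∎

## E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 4

Choose the threshold $b\ge1$ so that $\bar\Phi(b)=\bar p$. The pool consists of equally weighted triples $(i,\sigma,l)$ with $i\le K$, $\sigma=\pm1$ and $l\le n$. For $0<\gamma\le1/(2b)$, set
$$f(i,\sigma,l)=\sigma\gamma h_i+\sqrt{1-\gamma^2}\;\xi_{i,\sigma,l},$$
where all $h_i$ and $\xi_{i,\sigma,l}$ are independent standard normals. An action $a\in\{\pm1\}^K$ selects the groups $(i,a_i)$. Its loss is the satisfactory volume in the unselected groups, which is Lipschitz.

Put $\kappa=(1-\gamma^2)^{-1/2}\le2/\sqrt3$ and
$$g(h)=\bar\Phi(\kappa(b-\gamma h))-\bar\Phi(\kappa(b+\gamma h)).$$
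Given the $h_i$, the unevaluated points are independent of the data. A policy with $T$ evaluations therefore has risk at least
$$\frac{\bar p}2-\frac1{4K}\sum_i\mathbb E[a_ig(h_i)]-\frac T{2Kn}.$$
A competitor that measures each $h_i$ and chooses its sign has risk $\bar p/2-\mathbb E|g(h)|/4$, where $h$ is standard normal.

The function $g$ is odd. For $h\ge0$,
$$g(h)=\phi(\kappa b)\int_{-\kappa\gamma h}^{\kappa\gamma h}e^{-\kappa bu-u^2/2}\,du,$$
and $e^{-1/6}\phi(b)\le\phi(\kappa b)\le\phi(b)$. It follows that $g(h)\le3\gamma\phi(b)he^h$ for $h\ge0$, and that $g(h)\ge c\gamma\phi(b)$ for $h\in[1/2,1]$. So there are absolute constants $c_1,C_1$ with
$$\mathbb E|g(h)|\ge c_1\gamma\phi(b),\qquad\sqrt{\mathbb E[h^2g(h)^2]}\le C_1\gamma\phi(b).$$

Let $T_i$ count the distinct evaluated points with first coordinate $i$. Compare the laws of the transcript under $h_i=h$ and $h_i=-h$, revealing the other $h$'s in both cases. By the chain rule, their Kullback–Leibler divergence is at most $2\kappa^2\gamma^2h^2\,\mathbb E[T_i\mid h_i=h]$. Symmetrizing in $h_i$, and then applying Pinsker's inequality and Cauchy–Schwarz, gives
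$$\mathbb E[a_ig(h_i)]\le\kappa\gamma\,\mathbb E\Big[|h_ig(h_i)|\sqrt{\mathbb E[T_i\mid h_i]}\Big]\le2C_1\gamma^2\phi(b)\sqrt{\mathbb ET_i}.$$

Since $\sum_iT_i\le T$, the excess risk is at least
$$\frac{\gamma\phi(b)}4\Big(c_1-2C_1\gamma\sqrt{T/K}\Big)-\frac T{2Kn}.$$
Take $\gamma=\min\{1/(2b),\,(c_1/(4C_1))\sqrt{K/T}\}$ and $n$ sufficiently large. The claim follows from $\phi(b)\ge b\bar p$ and $b^2\ge c\log(1/\bar p)$. ∎

### E.2. Proof of Theorem 5

Let the threshold $b$ be large, and put $p=\bar\Phi(b)$ and $N=\lceil b^2e^{b^2/2}\rceil$. By Hoeffding's inequality for random sign vectors, there are $N$ unit vectors $u_i$ in dimension $n=O(b^4\log N)=O(b^6)$ with pairwise inner products at most $b^{-2}$.

Give $N$ *main points* the values $\langle u_i,\mathbf g\rangle$, where $\mathbf g\sim\mathcal N(0,I_n)$. Add $M=\lfloor N/b\rfloor$ independent Gaussian *decoys*, with means chosen so that each is satisfactory with probability $2p$. Weight all points equally and place them more than $r$ apart.

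ECI always evaluates an unevaluated point with the largest $p_t$. Decoys reveal nothing about other points, so its first $M$ evaluations are all decoys. Its recall at that time is at most $2M/N\le2/b$.

Another policy evaluates at most $n$ main points whose vectors span all the $u_i$. This determines every main value. It then evaluates up to $\lceil b^6\rceil$ satisfactory main points, for a total budget of $k=\Theta(b^6)$.

Let $Z$ count the satisfactory main points, so that $\mathbb EZ=Np=\Theta(b)$. Two main points are both satisfactory only if their values sum to at least $2b$. This has probability at most $\exp(-b^2/(1+b^{-2}))\le e^{1-b^2}$. Hence $\mathbb EZ^2=O(b^4)$, and
$$\mathbb E(Z-b^6)_+\le\mathbb EZ^2/b^6=O(b^{-2}).$$
Counting the missed decoys as well, this policy has recall $1-O(1/b)$.

Finally, $M=\exp(\Theta(k^{1/3}))$ and $\log(1/\bar p)=O(k^{1/3})$. Theorem 1(a), with $K=k$ and $T=\lceil k^{3/2}\rceil$, shows that RBS-ECI has recall $1-o(1)$. ∎
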